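\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Repeated Linear Approximations Can Miss an Overloaded Line for Order $\sqrt N$ Rounds\\ in Oscillator Networks and Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditions for phase locking in oscillator networks and lossless power grids are often obtained by linearizing the sine coupling. If the outcome is inconclusive, one linearizes again. We ask how many rounds this can take for methods that keep the linear law on every line where no earlier iterate showed a flow, such as Newton's method from a flat start and iterated DC corrections. For each fixed $\epsilon>0$ we construct networks of $N$ nodes in which one line violates the phase difference limit on the zero-winding branch, while all other phase differences and all DC predictions are at most $\epsilon$. Every such method assigns exactly zero flow to this line for $\Omega(\sqrt N)$ rounds. We prove that no network with bounded phase differences conceals such a line for more than $O(\sqrt N)$ rounds. For arbitrary methods, we show that it is P-hard to tell whether a network with small DC phase differences has a state with small phase differences or no stable phase-locked state at all. Both constructions use couplings of exponentially different sizes. For polynomially related couplings, $O(\log N)$ rounds decide phase cohesiveness up to a fixed margin.
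\end{abstract}

\maketitle

\section{Introduction}

Many networks of oscillators can perform their function only if all units lock to a common frequency. In an electric power grid, the locked state must also be \emph{phase-cohesive}: the phase difference across each line has to stay below a security limit. Whether such a state exists is governed by nonlinear equations that couple all lines of the network.

In practice, the question is answered by linear algebra. The DC approximation replaces the sine by its argument and requires one linear solve. Newton's method, iterated DC corrections and power series in the loading refine this answer with one further solve per step. On benchmark grids a few steps are enough, and one may hope that a few steps always yield a conclusive condition for phase locking.

The test of D\"orfler, Chertkov and Bullo~\cite{dcb} uses the DC approximation alone. It is very accurate, but has counterexamples on rings. Rigorous variants were given in Refs.~\cite{jb,neupane}, and approximate tests of higher order in Ref.~\cite{jhb}. On a fixed winding branch the problem is convex~\cite{bent,hartmann,chertkov} and can be solved by a projection iteration~\cite{jhsb}. Ba\v{c}i\'c \emph{et al.}~\cite{bacic} recently showed that \emph{any} feasible approximate flow is surrounded by a computable edge-wise region of trust, which gives both a sufficient and a necessary condition; see also Ref.~\cite{bacic2}. Better approximations can thus be turned into better conditions. The NP-hardness results of Refs.~\cite{taylor,bienstock} concern the search for additional equilibria or operating points, and do not limit this approach on the convex branch.

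Here, we establish such limits. We construct networks of $N$ nodes in which repeated linearization shows no flow at all on the only overloaded line for $\Omega(\sqrt N)$ rounds (Theorem~\ref{thm:lower}). During this time both conditions of Ref.~\cite{bacic} are inconclusive. The Taylor series of the flow on that line vanishes up to order $\exp(\Omega(\sqrt N))$. For bounded phase differences, no network can conceal a line for asymptotically more rounds (Theorem~\ref{thm:upper}). These results are unconditional. They concern the zero-winding branch and the methods defined in Sec.~\ref{sec:rounds}. Unless $\mathrm{P}=\mathrm{NC}$, no other fast parallel test is always conclusive either, even if it only has to separate very small phase differences from the absence of any stable locked state (Theorem~\ref{thm:phard}).

The idea of revealing one link of a chain per round comes from the zero-chain lower bounds of optimization~\cite{nesterov,carmon}, recently extended to Gauss--Newton methods~\cite{yudin}. There, the nonlinear functions can be designed. Here, every line obeys the same sine law, and a passive network cannot amplify phase differences. A chain of ordinary Wheatstone bridges therefore gives only $\Omega(\log N)$ rounds. The main new ingredient is a bridge that transmits nothing in the linear theory, but everything except a constant in the nonlinear theory.

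\section{Background and Notation}

We consider the Kuramoto model on a connected graph $(\VV,\EE)$ with $N$ nodes, incidence matrix $\matr E$, couplings $\matr K=\operatorname{diag}(K_e)$ with $K_e>0$, and balanced injections $\vec p\ne\vec0$. Phase-locked states solve
\begin{align}
  \vec p=\matr E\matr K\sin(\matr E^\top\vec\theta).
  \label{eq:fixed}
\end{align}
We call a solution \emph{stable} if $\matr E\matr K\operatorname{diag}(\cos\matr E^\top\vec\theta)\matr E^\top$ is positive semidefinite, which is necessary for Lyapunov stability. The range of the couplings is $\Lambda=\max_eK_e/\min_eK_e$.

With the Laplacian $\matr L=\matr E\matr K\matr E^\top$, the DC approximation is $\vec\theta^{\rm DC}=\matr L^+\vec p$, $\vec f^{\rm DC}=\matr K\matr E^\top\vec\theta^{\rm DC}$. A flow is \emph{feasible} if $\matr E\vec f=\vec p$. The projector $\matr\Pi=\matr I-\matr K\matr E^\top\matr L^+\matr E$ onto the cycle space is orthogonal for the norm $\|\vec f\|_K^2=\sum_ef_e^2/K_e$.

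Extend the sine to the odd, increasing function $s(x)=2n+\sin(x-n\pi)$ for $|x-n\pi|\le\pi/2$, $n\in\mathbb Z$. The convex program of Ref.~\cite{bacic} minimizes $\sum_eK_e\int_0^{f_e/K_e}s^{-1}$ over feasible flows. Its unique minimizer is characterized by
\begin{align}
  \vec f^*=\matr K\,s(\matr E^\top\vec\theta^*),\qquad \matr E\vec f^*=\vec p ,
  \label{eq:kkt}
\end{align}
for some $\vec\theta^*\in\mathbb R^N$. Put $\Gamma=\|\matr E^\top\vec\theta^*\|_\infty$. For $\gamma<\pi/2$, Eq.~\eqref{eq:fixed} has a zero-winding solution with all phase differences at most $\gamma$ if and only if $\Gamma\le\gamma$, and this solution is $\vec\theta^*$~\cite[Theorem~1]{bacic}.

For a feasible flow $\vec f^\circ$, let $g_e=s^{-1}(f^\circ_e/K_e)$, $\vec\kappa=\frac12\matr\Pi\matr K\vec g$ and $\chi_e=\frac12\sqrt{K_e\Pi_{e,e}}\,\|\matr\Pi\matr K\vec g\|_K$. The region of trust is $|f_e^*-f_e^\circ+\kappa_e|\le\chi_e$~\cite[Theorem~2]{bacic}. It yields two conditions for $\Gamma\le\gamma$:
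\begin{align}
  \text{sufficient:}\quad&|f_e^\circ-\kappa_e|+\chi_e\le K_e\sin\gamma\quad\text{for all }e,\label{eq:suff}\\
  \text{necessary:}\quad&|f_e^\circ-\kappa_e|-\chi_e\le K_e\sin\gamma\quad\text{for all }e.\label{eq:nec}
\end{align}

\section{Algebraic graph theory of repeated linearization}
\label{sec:rounds}

A vector $\vec\theta$ is \emph{harmonic} at node $n$ if $(\matr L\vec\theta)_n=0$. We freely use the maximum principle, the uniqueness of harmonic extensions, and their representation by the random walk with weights $K_e$~\cite{doyle}.

Start from $\Sx_0=\emptyset$ and $\UU_0=\{n:p_n\ne0\}$, and define
\begin{align}
  \HH_t&=\{\vec\theta:\vec\theta\text{ is harmonic at all }n\notin\UU_t\},\nonumber\\
  \Sx_{t+1}&=\{e:(\matr E^\top\vec\theta)_e\ne0\text{ for some }\vec\theta\in\HH_t\},\\
  \UU_{t+1}&=\UU_0\cup\{\text{endpoints of edges in }\Sx_{t+1}\}.\nonumber
\end{align}
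These sets increase with $t$. A \emph{linearization method} is any procedure whose round $t\ge1$ produces phase vectors in $\HH_{t-1}$ and flows supported on $\Sx_t$. An edge outside $\Sx_k$ is \emph{hidden for $k$ rounds}.

This definition leaves much freedom. After $t$ rounds, a method may impose any law on the edges of $\Sx_t$, even the exact nonlinear one, and add any sources at $\UU_t$. As long as it keeps the DC law on the other edges, the solution lies in $\HH_t$. For instance, the DC approximation is available in round one. At a Newton iterate from a flat start, the Jacobian weights equal $K_e$ outside $\Sx_t$ and the mismatch is supported on $\UU_t$, so the Newton step lies in $\HH_t$. If $\vec f^\circ$ is supported on $\Sx_t$, then $\matr L^+\matr E\matr K\vec g\in\HH_t$, so $\vec\kappa$ is supported on $\Sx_{t+1}$. Damping, line searches, linear combinations of iterates and continuation in the loading are covered as well. Random starting points are not.

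The benchmark for our lower bound follows from the projection iteration of Ref.~\cite{jhsb}. We include the short argument.

\begin{prop}[Number of rounds and range of couplings]
\label{prop:iteration}
Fix $0<\gamma<\gamma'<\pi/2$. There is a linearization method, with one linear solve per round, that distinguishes $\Gamma\le\gamma$ from $\Gamma\ge\gamma'$ in $O(\log(N\Lambda))$ rounds.
\end{prop}

\begin{proof}
Continue the arcsine along its tangents outside $[-\sin\gamma',\sin\gamma']$ to a function $\hat g$ with slope in $[1,1/\cos\gamma']$. Let $\hat{\vec f}$ solve the convex program with $\hat g$ in place of $s^{-1}$. Then $\max_e|\hat f_e|/K_e$ is at most $\sin\gamma$ in the first case and at least $\sin\gamma'$ in the second. The map $\vec f\mapsto\vec f-\cos\gamma'\,\matr\Pi\matr K\hat g(\matr K^{-1}\vec f)$ fixes $\hat{\vec f}$ and contracts feasible flows by the factor $1-\cos\gamma'$ in $\|\cdot\|_K$.

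The DC flow has the least norm among feasible flows. If $\|\vec f^{\rm DC}\|_K^2>\sum_eK_e$, we are therefore in the second case. Otherwise, comparison of the objectives gives $\|\vec f^{\rm DC}-\hat{\vec f}\|_K^2\le\|\hat{\vec f}\|_K^2\le\sum_eK_e/\cos\gamma'$. After $t$ steps from $\vec f^{\rm DC}$, each $\hat f_e/K_e$ is known to within $N\sqrt{\Lambda/\cos\gamma'}\,(1-\cos\gamma')^t$.
\end{proof}

\section{Balanced blocks}
\label{sec:blocks}

We design the nonlinear state first and read off the couplings afterwards. Fix $\epsilon\in(0,1]$. In this section and the next, constants depend only on $\epsilon$. Put
\begin{align}
  \sigma=\frac{\sin(\epsilon/2)}{\epsilon/2},\qquad \rho=\frac1{\cos(\epsilon/5)}>1 .
\end{align}
The first lemma lets us vary the DC conductance of a connection without changing its nonlinear operating point.

\begin{lem}[Branches]
\label{lem:branch}
There is $\Delta_0\ge1$ such that for all $\Delta\ge\Delta_0$, $F>0$ and $r\in[1,\rho]$ there is a path of $O(\Delta)$ edges with the following properties. It carries the nonlinear flow $F$ with total phase drop $\Delta$, each edge has a drop in $[\epsilon/8,3\epsilon/4]$, and its DC conductance is $rF/(\sigma\Delta)$.
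\end{lem}

\begin{proof}
Let $m=\lceil\Delta/\epsilon\rceil$ and $\alpha=\Delta/(2m)\le\epsilon/2$. For $\tau\in[0,1/2]$, take $m$ edges with drop $\alpha(1+\tau)$ and $m$ edges with drop $\alpha(1-\tau)$, each with coupling $F/\sin(\text{drop})$. The DC resistance is
\begin{align}
  \frac{\Delta}{F}\,\frac{\sin\alpha}{\alpha}\cos(\alpha\tau).
\end{align}
The factor after $\Delta/F$ is at least $\sigma$ at $\tau=0$. At $\tau=1/2$ it tends to $\sigma\cos(\epsilon/4)<\sigma/\rho$ as $\Delta\to\infty$, because $\alpha\to\epsilon/2$. For large $\Delta$ it thus equals $\sigma/r$ for some $\tau$.
\end{proof}

We call such a path a \emph{branch} with parameter $r$. A \emph{block} is a network of branches with inputs $a,b$ and outputs $a',b'$, together with a nonlinear state. In this state a flow $J'$ enters at $a$ and leaves at $b$, a flow $J>0$ leaves at $a'$ and re-enters at $b'$, and flow is conserved elsewhere. We write $X=\theta_a-\theta_b$ and $X'=\theta_{a'}-\theta_{b'}$. The block is \emph{balanced} if every vector on it that is harmonic outside $\{a,b\}$ takes equal values at $a'$ and $b'$. All flows and couplings of a block may be multiplied by a common factor.

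It suffices to build half of a block. Take $\theta_a=X$, $\theta_b=0$, and one output $o$ of phase $x_o<X/2$, at which the flow $J$ enters. Let $y$ be harmonic outside $\{a,b\}$ with $y(a)=1$ and $y(b)=0$, and suppose that
\begin{align}
  y(o)=1/2 .
  \label{eq:half}
\end{align}
Take a mirror copy, with phases $X-\theta$ and the roles of $a$ and $b$ exchanged, and glue it to the original at the inputs. With $b'=o$ and $a'$ its mirror image, this is a balanced block with $X'=X-2x_o$.

The simplest example has $x_o=X/(1+\sqrt\rho)$. Join $a$ to $o$ by a branch with flow $1$ and parameter $\rho$, and $o$ to $b$ by a branch with flow $\sqrt\rho$ and parameter $1$. The two DC conductances are equal, so Eq.~\eqref{eq:half} holds. The resulting \emph{Wheatstone block} has
\begin{align}
  J=\sqrt\rho-1,\qquad J'=\sqrt\rho+1,\qquad X'=\frac{\sqrt\rho-1}{\sqrt\rho+1}\,X .
  \label{eq:wheatstone}
\end{align}
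The next lemma replaces this multiplicative loss by an additive one.

\begin{lem}[Balanced blocks with bounded loss]
\label{lem:block}
There are constants $C_0,D\ge1$ such that for every $X\ge3D$ there is a balanced block with $O(X)$ nodes and $X-2D\le X'<X$. All its edge flows, and $J$, lie in $[X^{-C_0}J',J']$.
\end{lem}

\begin{proof}
We build a half block in which the random walk of the linear network drifts toward high phases, although the output has a low phase. Fix $c\in(0,1/2)$ with $\rho(1-c)>1+c$. The constant $\eta>0$ will be chosen small, and constants in terms $O(\eta)$ do not depend on $\eta$. Put $D_0=\Delta_0/(1-\ee^{-\eta c})$ and $Z=\eta^{-1}\ln(X/D_0)$.

\emph{Phases.} A \emph{site} is a pair $v=(j,l)$ of nonnegative integers with $u:=j+cl\le Z$. Its phase is $x_v=X\ee^{-\eta u}$, and $a=(0,0)$. Every other site is joined by branches to an upper and a lower parent:
\begin{center}
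\begin{tabular}{c|c|c|c}
site & upper parent & decrease $d$ of $u$ & lower parent\\\hline
$j\ge1,\ l\ge1$ & $(j-1,l-1)$ & $1+c$ & $(j+1,l-1)$\\
$j=0,\ l\ge1$ & $(0,l-1)$ & $c$ & $(1,l-1)$\\
$j\ge1,\ l=0$ & $(j-1,0)$ & $1$ & $b$
\end{tabular}
\end{center}
A lower parent with $u>Z$ is replaced by $b$. The two drops at $v$ lie between $(1-\ee^{-\eta c})x_v\ge\Delta_0$ and $\ee^{2\eta}x_v$. Since $\sum_vx_v$ is bounded by a geometric series, the number of nodes is $O(X)$. The output is $o=(0,T)$, with $T$ chosen below.

\emph{Flows.} Let $w_v=\eta^{j+2l}$. For every site $v\ne a$, send the flow $w_v$ from $a$ to $v$ along the chain of its upper parents, and then on to $b$ along the chain of its lower parents. Send $J=\eta w_o$ from $o$ to $b$ along lower parents. The sum of these flows obeys the required conservation laws. Each site has at most three children, whose weights are smaller by a factor of at least $1/\eta$. Hence both branches from $v$ to its parents carry $(1+O(\eta))w_v$. As $j+2l\le2Z/c=O(\log X)$ and $J'=J+2\sum_{v\ne a}w_v=O(1)$, the stated range of flows follows.

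Give all lower branches the parameter $1$ and all upper branches the parameter $r$. The phases of the sites and the flows do not depend on $r$. The value $y(o)$ is continuous in $r$, and we show that it crosses $1/2$. For this purpose we replace each branch by its DC conductance.

\emph{The case $r=\rho$.} Let $v\ne a$ be a site with $u\le Z-1$. Multiply the conductances at $v$ by $\sigma\eta x_v/w_v$. The upper branch becomes $\rho/d+O(\eta)$. The lower branch becomes $1/(1-c)+O(\eta)$ if $l\ge1$, and $O(\eta)$ if $l=0$. Each branch to a child becomes $O(\eta)$. Thus the transition probabilities $P$ of the random walk at $v$ differ by $O(\eta)$ from those of the following walk $Q$. If $l\ge1$, it moves to the upper or lower parent with odds $\rho(1-c):d$. If $l=0$, it moves to the upper parent.

Under $Q$, the mean change of $u$ is negative. For $l\ge1$ it is a positive multiple of $d(1-c)(1-\rho)$. The mean change of $j$ is negative whenever $j\ge1$, by the choice of $c$. There are only three step distributions, so we can fix $\zeta>1$ and $\omega\in(0,1)$, independent of $\eta$, with
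\begin{align}
  Q\zeta^u\le\omega^2\zeta^u,\qquad\text{and}\qquad Q\zeta^j\le\omega^2\zeta^j\quad\text{if }j\ge1 .
  \label{eq:drift}
\end{align}
Put $B=\zeta/(1-\omega)$ and define
\begin{align}
  \Phi_1=\zeta^{u-Z+1},\qquad \Phi_2=\omega^l\zeta^j+B(1-\omega^l),\qquad \Phi=\Phi_1+\frac{\Phi_2}{5B}
\end{align}
on sites, and $\Phi(b)=1$. For $j\ge1$, Eq.~\eqref{eq:drift} gives $Q\Phi_2-\Phi_2\le-(1-\omega)\omega^l\zeta^j$. For $j=0$ we have
\begin{align}
  Q\Phi_2-\Phi_2\le\omega^{l-1}\zeta-\omega^l-B(1-\omega)\omega^{l-1}=-\omega^l .
\end{align}
Hence $Q\Phi-\Phi\le-(1-\omega)G$, where $G=\Phi_1+\omega^l\zeta^j/(5B)$.

Between $v$ and a neighboring site, $\Phi$ changes by at most a constant times $G(v)$. A step to $b$ is possible only if $l=0$. It has probability $O(\eta)$ and raises $\Phi$ by at most $1\le5BG(v)$. Therefore $P\Phi-\Phi\le-(1-\omega-O(\eta))G$, and we fix $\eta$ so small that this is negative.

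We have $\Phi\ge1-y$ at $a$, at $b$, and at all sites with $u>Z-1$, where $\Phi_1\ge1$. By the maximum principle, $\Phi\ge1-y$ everywhere. Let $T$ be the largest integer with $cT\le Z-1-\log_\zeta5$, and put $D=D_0\ee^{\eta(2+\log_\zeta5)}$. For $X\ge3D$ we have $T\ge1$ and $x_o\le D$. Moreover, $\Phi_1(o)\le1/5$ and $\Phi_2(o)\le B$. Thus $y(o)\ge3/5$.

\emph{The case $r=1$.} Now every conductance equals flow divided by drop, up to the common factor $1/\sigma$. By flow conservation, the phases $x$ are harmonic at all sites other than $a$ and $o$. They are superharmonic at $o$, where $J$ enters. Hence $y(o)\le x_o/X\le1/3$.

Some $r\in(1,\rho)$ therefore satisfies Eq.~\eqref{eq:half}, and the mirror construction completes the block.
\end{proof}

\section{Lower bounds on the number of rounds}

We now connect blocks in series. Each of them delays every linearization method by one round.

\begin{thm}[Hidden overloads]
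\label{thm:lower}
For every $\epsilon\in(0,1]$ there is a constant $C$ with the following property. For all $k\ge1$ and $\vartheta\in[\epsilon,\pi]$ there is a network with one generator, one load, $N\le Ck^2$, $\Lambda\le(Ck)^{Ck}$, and an edge $e_*$ such that:
\begin{enumerate}
\item All DC phase differences are at most $\epsilon$.
\item The phase difference of $\vec\theta^*$ is $\vartheta$ on $e_*$ and at most $\epsilon$ on every other edge.
\item The edge $e_*$ is hidden for $k$ rounds.
\item If the injections are multiplied by a loading factor $p_f\to0$, then $f^*_{e_*}=O\big(p_f^{\,3^k}\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\BB_0$ be a Wheatstone block with output difference $X_1=2Dk+3D+\Delta_0+\pi$. For $t=1,\dots,k-1$, attach to the outputs $a_t,b_t$ of $\BB_{t-1}$ a block $\BB_t$ from Lemma~\ref{lem:block}, with input difference $X_t$ and output difference $X_{t+1}\ge X_t-2D$. All $X_t$ exceed $3D+\Delta_0+\pi$. Join the last outputs $a_k,b_k$ by a \emph{tail} with some flow $F$. It consists of the edge $e_*$, with drop $\vartheta$ and coupling $F/s(\vartheta)$, in series with a branch with drop $X_k-\vartheta$.

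Rescale the blocks and the tail so that each draws exactly the flow $J$ supplied by its predecessor. Place the generator and the load at the inputs $a_0,b_0$ of $\BB_0$. The designed state satisfies Eq.~\eqref{eq:kkt}, which proves the second claim. Each of the $k+1$ pieces has $O(k)$ nodes and spans a factor of at most $(2k)^{O(1)}$ in flow. Since couplings are comparable to flows, the bounds on $N$ and $\Lambda$ follow.

Let $\NN_t$ be the union of $\BB_t,\dots,\BB_{k-1}$ and the tail. For $t<k$, a vector on $\NN_t$ that is harmonic outside $\{a_t,b_t\}$ is constant on $\NN_{t+1}$. Indeed, extend its boundary values harmonically to $\BB_t$ alone. The two outputs receive the same value. Continuing by this constant gives a harmonic extension to $\NN_t$, which is the only one.

We show by induction that no edge of $\NN_t$ lies in $\Sx_t$. This is clear for $t=0$. If it holds for some $t<k$, then $\UU_t$ meets $\NN_t$ at most in $a_t,b_t$. Every vector in $\HH_t$ is then constant on $\NN_{t+1}$, which is the statement for $t+1$. The third claim follows.

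In particular, the DC flow vanishes outside $\BB_0$. The four branches of $\BB_0$ have equal conductance. In the units of Eq.~\eqref{eq:wheatstone}, each carries the DC flow $(1+\sqrt\rho)/2\le4/3$ and a nonlinear flow of at least $1$. Its DC phase differences are thus at most $\frac43\sin(3\epsilon/4)\le\epsilon$. This is the first claim.

For small $p_f$, the solution is analytic in $p_f$ by the implicit function theorem, and $\theta^*_{a_0}-\theta^*_{b_0}=O(p_f)$. Suppose that $\theta^*_{a_t}-\theta^*_{b_t}=O(p_f^\nu)$. By the maximum principle, which also holds for the law $s$, all phase differences in $\NN_t$ are $O(p_f^\nu)$. Since $\sin x-x=O(x^3)$, we get $\matr L\vec\theta^*=O(p_f^{3\nu})$ on $\NN_t\setminus\{a_t,b_t\}$. So $\vec\theta^*$ is within $O(p_f^{3\nu})$ of its harmonic extension, which is constant on $\NN_{t+1}$. Induction proves the last claim.
\end{proof}

\begin{cor}[Inconclusive regions of trust]
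Let $\epsilon\le\gamma<\pi/2$ and $\gamma<\vartheta\le\pi$. The network of Theorem~\ref{thm:lower} has no zero-winding state with phase differences at most $\gamma$. Nevertheless, every feasible flow obtained by a linearization method in fewer than $k$ rounds satisfies the necessary condition~\eqref{eq:nec} and violates the sufficient condition~\eqref{eq:suff}.
\end{cor}

\begin{proof}
We have $\Gamma=\vartheta>\gamma$, so Eq.~\eqref{eq:suff} must fail. Both $\vec f^\circ$ and $\vec\kappa$ are supported on $\Sx_k$, so Eq.~\eqref{eq:nec} holds on $e_*$. On every other edge, $|f_e^\circ-\kappa_e|-\chi_e\le|f_e^*|\le K_e\sin\epsilon$.
\end{proof}

The last claim of Theorem~\ref{thm:lower} applies to series methods~\cite{jhb,trias}. Every truncation of the Taylor series in $p_f$ of order less than $3^k$ predicts exactly zero flow on $e_*$.

The networks of Theorem~\ref{thm:lower} have $\log(N\Lambda)=O(k\log k)$. Proposition~\ref{prop:iteration} shows that a delay of $k$ rounds in deciding cohesiveness with a fixed margin requires $\log(N\Lambda)=\Omega(k)$. The logarithm of the range of couplings is thus optimal up to a factor $\log k$. If Wheatstone blocks are used throughout, the same proof gives $N,\Lambda\le C^k$, so $\Omega(\log N)$ rounds are needed even for polynomially related couplings.

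\section{A matching upper bound for hidden lines}

Could a better construction conceal a line for $N$ rounds? The following result excludes this for all topologies, couplings and injections, provided $\Gamma$ is bounded. It shows that both features of Lemma~\ref{lem:block}, a constant loss and a size proportional to $X$, are forced.

\begin{thm}[Maximal hiding time]
\label{thm:upper}
In any network, an edge that is hidden for $\lceil2\sqrt{\Gamma N}\rceil+j$ rounds, where $j\ge0$ is an integer, has a phase difference of at most $4\cdot2^{-2^j}$ in $\vec\theta^*$.
\end{thm}

\begin{proof}
Put $t_0=\lceil2\sqrt{\Gamma N}\rceil$ and $k=t_0+j$. For $t\le k$, let $\CC_t$ be the node set of the component of $(\VV,\EE\setminus\Sx_t)$ that contains the edge. These sets decrease with $t$. Let $A_t$ be the oscillation of $\vec\theta^*$ on $\CC_t$, that is, its maximum minus its minimum.

Fix $t<k$. Vectors in $\HH_t$ have arbitrary values on $\UU_t$ and are constant on $\CC_{t+1}$. Hence the random walk started at any node of $\CC_{t+1}$ first hits $\UU_t$ with one and the same distribution $\mu$. Until then it uses no edge of $\Sx_t$, so $\mu$ is supported in $\CC_t$. Let $A'\le A_t$ be the oscillation of $\vec\theta^*$ on the support of $\mu$.

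\emph{Loss per round.} We have $s(x)\le\ee^x-1$ for all real $x$. For $x\ge0$ this follows from $s(x)\le x$, and for $x\le-\pi/2$ from $s(x)\le-1$. In between it follows because $\ee^\xi(1-\sin\xi)$ decreases on $[0,\pi/2]$. At a node $n\notin\UU_t$ we have $p_n=0$, and so
\begin{align}
  \sum_mK_{nm}\big(\ee^{\pm(\theta_m^*-\theta_n^*)}-1\big)\ge\pm\sum_mK_{nm}\,s(\theta_m^*-\theta_n^*)=0 .
\end{align}
Thus both $\ee^{\theta^*}$ and $\ee^{-\theta^*}$ are subharmonic outside $\UU_t$. For $v,w\in\CC_{t+1}$ it follows that
\begin{align}
  \ee^{\theta_v^*-\theta_w^*}\le\int\ee^{\theta^*}d\mu\int\ee^{-\theta^*}d\mu\le\cosh^2(A'/2).
\end{align}
The last step is Kantorovich's inequality, $\mathbb E[Y]\,\mathbb E[1/Y]\le(y_0+y_1)^2/(4y_0y_1)$ for $0<y_0\le Y\le y_1$. Consequently
\begin{align}
  A_{t+1}\le A'\qquad\text{and}\qquad A_{t+1}\le2\ln\cosh(A_t/2).
  \label{eq:loss}
\end{align}

\emph{Nodes per round.} Suppose that $A_{t+1}>0$. Then $\mu$ is not a point mass, so $\CC_{t+1}$ does not meet $\UU_t$. Delete all edges with both ends in $\CC_{t+1}$. Vectors in $\HH_t$ have no difference across these edges, so they remain harmonic outside $\UU_t$ in the reduced graph.

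Choose $v\in\CC_{t+1}$ incident to an edge that leaves $\CC_{t+1}$. This edge lies in $\Sx_{t+1}$. The component of $v$ in the reduced graph must therefore meet $\UU_t$, since otherwise all vectors in $\HH_t$ would be constant on it. The walk from $v$ in the reduced graph thus hits $\UU_t$. Its hitting distribution represents the same vectors and is again $\mu$, and it stays in $\CC_t$ until then.

Hence the two extreme points of the support of $\mu$ are joined by a simple path in the reduced graph within $\CC_t$. This path has at least $A'/\Gamma$ edges, and no two consecutive nodes on it lie in $\CC_{t+1}$. We conclude that $|\CC_t\setminus\CC_{t+1}|\ge A_{t+1}/(2\Gamma)$, which is trivially true if $A_{t+1}=0$. Summation gives
\begin{align}
  \sum_{t=1}^{k}A_t\le2\Gamma N .
  \label{eq:area}
\end{align}

Equation~\eqref{eq:loss} implies $A_{t+1}\le A_t-1$ whenever $A_t\ge2$. If $A_{t_0}>2$, the sum in Eq.~\eqref{eq:area} would exceed $t_0^2/2\ge2\Gamma N$. Hence $A_{t_0}\le2$. Equation~\eqref{eq:loss} also implies $A_{t+1}/4\le(A_t/4)^2$, so $A_{t_0+j}\le4\cdot2^{-2^j}$.
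\end{proof}

\begin{cor}[Sharp order]
Fix $\epsilon\in(0,1]$. Among networks with at most $N$ nodes and $\Gamma\le\pi$, the longest time for which an edge with phase difference at least $\epsilon$ can be hidden is $\Theta(\sqrt N)$ rounds.
\end{cor}

\section{Limits of arbitrary parallel conditions}

A test might avoid Theorem~\ref{thm:lower} by probing lines that carry no flow. We now treat all tests in NC, the class of computations with polynomially many processors and polylogarithmic time. Rational linear systems can be solved in NC~\cite{csanky}, so this includes polylogarithmically many stages of linear algebra on numbers of polynomial length. We use the fact that evaluating a monotone Boolean circuit with gates of fan-in two is P-complete~\cite{goldschlager}. The same problem underlies the P-completeness of exact maximum flow~\cite{gss}.

\begin{thm}[Parallel hardness]
\label{thm:phard}
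Fix $\epsilon\in(0,1]$. For networks with rational couplings and injections in binary, and with all DC phase differences at most $\epsilon$, it is P-hard under logarithmic-space reductions to distinguish the following cases:
\begin{enumerate}
\item There is a zero-winding phase-locked state with all phase differences at most $\epsilon$.
\item There is no stable phase-locked state, with any winding vector and any phase differences.
\end{enumerate}
Hence no test in NC distinguishes them unless $\mathrm P=\mathrm{NC}$.
\end{thm}

\begin{proof}
Fix a power of two $q\le\epsilon/16$, and let $\beta=\arcsin q$.

\emph{Ordered networks.} We create nodes $0,\dots,N-1$ in order and set $\theta_0=0$. Each node $i\ge1$ has a sign $\nu_i\in\{0,\pm1\}$ and two earlier parents. It is coupled to each parent with strength $\eta^i$, and the couplings add if the parents coincide. Its injection is $2\nu_iq\eta^i$, and node $0$ restores the balance. Here $\eta$ is the largest power of two not exceeding $q/(16N)$.

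If the parents have phases $x,y$, the equation at node $i$ reads
\begin{align}
  h(\theta_i-x)+h(\theta_i-y)=2\nu_iq+\delta_i .
  \label{eq:node}
\end{align}
Here $h$ is the sine or, for the DC equations, the identity, and $\eta^i\delta_i$ is the flow received from later nodes. If $|h|\le1$ on all edges, then $|\delta_i|\le4\eta$. For given $\vec\delta$ in this box, define $\vec\theta(\vec\delta)$ recursively by
\begin{align}
  \theta_i=\frac{x+y}2+\arcsin\frac{\nu_iq+\delta_i/2}{\cos\frac{x-y}2}
  \qquad\text{or}\qquad
  \theta_i=\frac{x+y}2+\nu_iq+\frac{\delta_i}2,
  \label{eq:recursion}
\end{align}
respectively. We call $\vec\theta(\vec0)$ the \emph{ideal} phases.

For $|x-y|\le3\beta$, both maps increase in $x$ and $y$ and commute with common shifts. They are therefore nonexpansive in the maximum norm. They are also $1$-Lipschitz in $\delta_i$. Suppose that, up to some node, the ideal phases of the two parents always differ by at most $2\beta$. Up to this node, induction then gives
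\begin{align}
  |\theta_i(\vec\delta)-\theta_i(\vec0)|\le4i\eta\le q/4,
  \label{eq:close}
\end{align}
and all phase differences across edges are at most $4\beta\le\epsilon$.

\emph{Signals and gates.} In this step all phases are ideal. Let $m$ be a large integer. A \emph{signal} is a list of nodes $\lambda(0),\dots,\lambda(m)$ whose phases, under either law, start at $0$ and change by at most $\beta$ per step. Its \emph{value} is the last phase, of modulus at most $A=m\beta$. The zero signal repeats node $0$. A path of nodes of sign $+1$ from node $0$ gives a signal of value $A$ under the sine law.

Given signals $\lambda,\lambda'$ with values $x,y$, we build entry $i$ of a new signal. Start with the row
\begin{align}
  W_0(j)=\lambda(\min(i,j))\ \text{ for }j\ge0,\qquad W_0(j)=\lambda'(\min(i,-j))\ \text{ for }j<0 .
\end{align}
Give a new node $W_{t+1}(j)$ the parents $W_t(j\pm1)$. The first $T_1=m^6$ rows have sign $0$. A MEAN gate outputs $W_{T_1}(0)$. An OR gate adds $T_2=36T_1^2$ rows of sign $+1$. It then attaches a path of $T_2$ nodes of sign $-1$ to $W_{T_1+T_2}(0)$ and outputs the end of the path. An AND gate has the opposite signs. Only the nodes on which the output depends are created.

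By nonexpansiveness, adjacent entries of every row differ by at most $\beta$, so parents differ by at most $2\beta$. The initial rows for $i$ and $i+1$ differ entrywise by at most $\beta$, and hence so do the outputs. For $i=0$ the output has phase $0$. The outputs thus form a signal.

To find its value, take $i=m$. Rows of sign $0$ average exactly, so $W_{T_1}(j)$ is the mean of $W_0$ after $T_1$ steps of a simple random walk from $j$. After $T$ steps, such a walk is at any given point with probability at most $T^{-1/2}$. It ends in $(-m,m)$ with probability at most $m^{-2}$, and $2Am^{-2}\le1/m$. Therefore row $T_1$ lies within $1/m$ of the interval between $x$ and $y$, and $W_{T_1}(0)$ is within $1/m$ of $(x+y)/2$. Under the DC law, the same argument shows that all three gates return the mean to within $1/m$.

Under the sine law, let $M$ be the phase of a node of sign $+1$ with parent phases $x',y'$. Then $M-\beta\le\max(x',y')$ by monotonicity. With $d=(x'-y')/2$, the bounds $1/\cos d\ge1+d^2/2$ and $\arcsin'\ge1$ give $M-\beta\ge(x'+y')/2+qd^2/2$. Since $\cosh(qd)\le\ee^{q^2d^2/2}$, we obtain
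\begin{align}
  \ee^{q(M-\beta)}\ge\tfrac12\big(\ee^{qx'}+\ee^{qy'}\big),
  \label{eq:colehopf}
\end{align}
a discrete form of the Cole--Hopf transformation~\cite{hopf}. Row $T_1$ equals $x$ for $j\ge2T_1$ and $y$ for $j\le-2T_1$. A walk of $T_2$ steps from $0$ ends in each of these regions with probability at least $1/3$. Iterating Eq.~\eqref{eq:colehopf}, we find that the OR gate has a value between $\max(x,y)-(\ln3)/q$ and $\max(x,y)+1/m$. By symmetry, OR and AND compute the maximum and the minimum to within $2/q$.

\emph{The circuit.} Simulate a circuit of $n$ gates, encoding false by $0$ and true by $A$. Append $\ell=\log_2(16/q)$ OR gates and then $R$ MEAN gates, each with the zero signal as its second input. Fix integers $m_0,R_0$ with $|2^{-R_0}m_0\beta-\pi|\le q/8$, and put $m=2^{R-R_0}m_0$. Choose $R=\log_2n+O(1)$ so large that $2^{-R}\cdot2(n+\ell)/q\le q/16$ and $2/m\le q/16$.

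Errors add along the circuit, and each MEAN gate halves them. The final value is therefore within $q/4$ of $\pi$ if the circuit is true, and within $q/4$ of $0$ if it is false. Its DC value has modulus at most $2^{-\ell-R}A+2/m\le q$ in both cases. Finally, add one node of sign $+1$ whose parents are node $0$ and the end of the final signal. The network has polynomial size and a regular layout, and all couplings are powers of two. It can be written down in logarithmic space.

\emph{Exact solutions.} For the DC law, and for the sine law if the circuit is false, Eq.~\eqref{eq:close} applies to all nodes. The map that sends $\vec\delta$ to the normalized flows received from later nodes in $\vec\theta(\vec\delta)$ is a continuous self-map of the box. Brouwer's theorem yields an exact solution with all phase differences at most $\epsilon$. This proves the DC bound and gives the first case.

Suppose that the circuit is true and that $\vec\theta$ is a stable phase-locked state. Its vector $\vec\delta$ lies in the box. We claim that $\theta_i=\theta_i(\vec\delta)$ modulo $2\pi$ for all $i<N-1$. If this holds for the parents, Eq.~\eqref{eq:node} has exactly one solution besides that of Eq.~\eqref{eq:recursion}, and it satisfies $\cos(\theta_i-\frac{x+y}2)<-0.9$. The $i$th diagonal entry of the stability matrix would then be at most $\eta^i(-1.8\cos\frac{x-y}2+4\eta)<0$. This proves the claim.

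By Eq.~\eqref{eq:close}, the parents of the last node thus differ by $\pi$ up to an error of $q/2$. The left side of its equation has modulus at most $2|\cos\frac{x-y}2|\le q/2$, whereas the right side is $2q$. This contradiction gives the second case.
\end{proof}

\section{Conclusion}

Regions of trust turn any feasible approximation into rigorous conditions for phase cohesiveness, but a few linear solves cannot always make these conditions conclusive. On the zero-winding branch, an overloaded line can stay invisible to all linearization methods for $\Theta(\sqrt N)$ rounds, and for bounded phase differences this order is exact. Other fast parallel tests also fail on some networks unless $\mathrm P=\mathrm{NC}$.

The examples rely on an exponential range of couplings. They are consistent with the fast convergence observed on benchmark grids, where Proposition~\ref{prop:iteration} applies with moderate $\Lambda$. Theorem~\ref{thm:upper} bounds the time for which a line can be concealed and is not a convergence guarantee. Whether $O(\sqrt N)$ linear solves always suffice to decide cohesiveness with a fixed margin, independently of $\Lambda$, remains open.

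\end{document}
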